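# Towards Dimension-Free Approximate Minima Perturbation: Optimal Rates for Smooth Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate Minima Perturbation (AMP), due to Iyengar et al., trains a differentially private model with one call to an arbitrary optimizer. Its excess risk grows polynomially with the dimension and with the rank of the Hessians. On polytopes, two iterative methods can do better. Private mirror descent pays for the Euclidean norm of the gradients, and private Frank-Wolfe pays for their largest inner product with a vertex.**

We give a version of AMP that pays these two prices on separate parts of each gradient. It still makes one inexact call to an arbitrary optimizer, and it allows smooth convex losses of any rank. On the $\ell_1$ ball, with gradients bounded in $\ell_q$, its excess empirical risk is $\tilde O((n\epsilon)^{-2q/(3q-2)})$ in every dimension. For every $2<q<\infty$, this improves polynomially on the best earlier dimension-free rate known to us, $(n\epsilon)^{-2/3}$. Under pure differential privacy, a variant improves $(n\epsilon)^{-1/2}$ to $(n\epsilon)^{-q/(2q-1)}$. We prove lower bounds that match both rates up to logarithmic factors.

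## I. Introduction

Models trained on sensitive records often have far more features than samples. A differentially private (DP) [6] learner is useful in that regime only if its error depends weakly on the dimension. It is also easier to deploy if it can leave the optimization to existing software.

Iyengar et al. [1] obtained the second property with Approximate Minima Perturbation. This work obtains both, and with them better rates than were known for any private algorithm.

### A. Objective Perturbation and the Cost of Dimension

Objective perturbation [2], [3] minimizes the empirical risk plus a regularizer and a random linear function. AMP lets the optimizer stop early, and hides the remaining error with a second noise vector. With $n$ samples in dimension $p$ and a small stopping tolerance, Theorem 2 of [1] bounds its excess risk by

$$O\!\left(\frac{L\|\hat\theta\|\sqrt{rp\log(1/\delta)}}{n\epsilon}\right).\tag{1}$$

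Here $L$ bounds the Euclidean norm of the gradients, $\hat\theta$ is the empirical minimizer, and $r$ bounds the rank of a difference of two Hessians.

For models in a polytope with vertices $v_1,\dots,v_N$, Talwar, Thakurta and Zhang [4] proved two bounds with no explicit dependence on $p$:

$$\tilde O\!\left(\frac{WL_2}{n\epsilon}\right)\qquad\text{and}\qquad \tilde O\!\left(B^{1/3}\Big(\frac{L_\infty}{n\epsilon}\Big)^{2/3}\right).\tag{2}$$

Here $W$ is the Gaussian width of the polytope and $B$ is a curvature bound. The first bound, for mirror descent, needs $\|\nabla\ell\|\le L_2$. The second, for Frank-Wolfe, needs $|\langle\nabla\ell,v_j\rangle|\le L_\infty$ for all $j$.

Both are wasteful when a gradient has a few large entries and very many small ones. The small entries make $L_2$ grow with $p$, and the large entries determine $L_\infty$.

### B. Our Approach: Lifted Approximate Minima Perturbation

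Lifted AMP (LAMP) optimizes over the weights that express a model as a mixture of vertices. It keeps the Gaussian linear term of AMP, adds an independent logistic perturbation to each vertex, and regularizes the weights by a shifted entropy.

**LAMP charges each part of a gradient separately:** Suppose each gradient is a sum $x+y$ with $\|x\|\le L_2$ and $\max_j|\langle y,v_j\rangle|\le L_\infty$. Then LAMP has excess risk

$$\tilde O\!\left(\frac{WL_2}{n\epsilon}+B^{1/3}\Big(\frac{L_\infty}{n\epsilon}\Big)^{2/3}+\frac{B+L_\infty}{n\epsilon}\right).$$

The split may depend on the record and on the model, and neither part has to be the gradient of any function. The algorithm never computes it.

**LAMP needs no assumption on the dataset:** The Hessians may have full rank, and the optimal model need not be sparse or well conditioned.

**LAMP treats the optimizer as a black box:** Privacy holds for any optimizer that meets a checkable stopping rule.

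### C. Main Contributions

- We prove privacy and utility guarantees for LAMP on any polytope (Theorems 1 and 2).
- We give a variant with pure DP that also makes one inexact optimizer call (Theorem 3).
- We determine the minimax risk on the $\ell_1$ ball, up to logarithms, for every gradient set that is closed under shrinking coordinates, in the range of curvature stated in Theorem 4. Table I lists some cases.

**TABLE I.** Dimension-free rates on the unit $\ell_1$ ball with unit curvature, omitting logarithms. The last column is optimal for large $p$.

| Gradient bound | Privacy | Best earlier rate known to us | This work |
|---|---|---|---|
| $\ell_q$, $2<q<\infty$ | $(\epsilon,\delta)$ | $(n\epsilon)^{-2/3}$ [4] | $(n\epsilon)^{-2q/(3q-2)}$ |
| $\ell_3$ | $(\epsilon,\delta)$ | $(n\epsilon)^{-2/3}$ [4] | $(n\epsilon)^{-6/7}$ |
| $\ell_2$, plus entries of size $(n\epsilon)^{-1/2}$ | $(\epsilon,\delta)$ | $(n\epsilon)^{-2/3}$ [4] | $(n\epsilon)^{-1}$ |
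| $\ell_q$, $1<q<\infty$ | pure | $(n\epsilon)^{-1/2}$ [4], [5] | $(n\epsilon)^{-q/(2q-1)}$ |
| $\ell_2$ | pure | $(n\epsilon)^{-1/2}$ [4], [5] | $(n\epsilon)^{-2/3}$ |

## II. Related Work

Objective perturbation was introduced in [2] and extended to Gaussian noise in [3]. Redberg, Koskela and Wang [7] sharpened its analysis, and that of AMP, for generalized linear models. They and Agarwal et al. [8] observed that the classical Gaussian argument overlooks the dependence between the noise and the minimizer. Lemma IV.1 of [1] takes the same step, so we use no privacy claim from that paper. Recent work studies quadratic perturbations [9], gradient descent on a perturbed objective [10], and the perturbed LASSO in a random linear model [11].

The closest rates are those of [4]. Besides (2), that paper proves a Gaussian width bound for objective perturbation under a Euclidean gradient bound, and shows that the exponent $2/3$ is optimal for $q=\infty$. Population risk in $\ell_1$ geometry is studied in [5], [12]. Asi et al. [5] obtain the pure DP rate $(n\epsilon)^{-1/2}$ with Frank-Wolfe, and show that for $q=\infty$ a polynomial dependence on $p$ is unavoidable without smoothness. Without privacy, the effect of measuring the domain and the gradients in non-dual norms is studied in [13].

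Several of our tools come from elsewhere. Deriving a density by inverting the optimality conditions of a randomized convex program is a technique from selective inference [14]. One-shot top-$k$ selection [15] is an earlier mechanism whose privacy cost depends on the number of selected items. Controlling a likelihood ratio through the fact that other transformed densities integrate to one is familiar from Gaussian changes of measure [16]. Shifted entropy is a standard regularizer in online algorithms [17]. Our pure DP variant uses Maurey sampling for smooth functions, as in [18], and the folklore device of mixing with a uniform output. The lower bounds adapt fingerprinting [19] and packing [20] arguments.

## III. Preliminaries

For a dataset $D=(d_1,\dots,d_n)$, let $\mathcal L(\theta;D)=\frac1n\sum_i\ell(\theta;d_i)$. We minimize it over $\mathcal C=\operatorname{conv}\{v_1,\dots,v_N\}\subset\mathbb R^p$, where $N\ge2$. Each loss is convex and twice continuously differentiable on an open convex set containing $\mathcal C$. The *excess risk* of an output $\theta_{out}$ is $\mathbb E\,\mathcal L(\theta_{out};D)-\min_{\mathcal C}\mathcal L(\cdot\,;D)$.

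Let $V$ be the matrix with columns $v_j$, and let $\Delta$ be the probability simplex in $\mathbb R^N$, so that $\mathcal C=V\Delta$. The Gaussian width of $\mathcal C$ is $W=\mathbb E\max_j\langle\xi,v_j\rangle$ for $\xi\sim\mathcal N(0,I_p)$. Unlabelled norms are Euclidean.

**Definition III.1** (Differential privacy [6])**.** *An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr(M(D)\in O)\le e^\epsilon\Pr(M(D')\in O)+\delta$ for every event $O$ and all datasets $D,D'$ that differ in one record. The case $\delta=0$ is called pure DP.*

**Definition III.2** (Curvature)**.** *The loss has curvature $B>0$ if $v_j^T\nabla^2\ell(\theta;d)v_j\le B$ for all $j$, $d$ and $\theta\in\mathcal C$.*

**Definition III.3** (Split gradients)**.** *The loss has $(L_2,L_\infty)$-split gradients if, for all $d$ and $\theta\in\mathcal C$, we can write $\nabla\ell(\theta;d)=x+y$ with $\|x\|\le L_2$ and $\|V^Ty\|_\infty\le L_\infty$.*

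We always take $y$ to be the Euclidean projection of the gradient onto $\{y:\|V^Ty\|_\infty\le L_\infty\}$. Both parts are then continuous in $\theta$. We also write $G=\sup_{\theta\in\mathcal C,d}\|V^T\nabla\ell(\theta;d)\|_\infty$.

Throughout, $2/n\le\epsilon\le1$ and $\omega=\log(N+1)$. For $0<\delta\le1/2$ we put $\kappa=\log(2/\delta)$. A tilde hides powers of $\log n$, $\omega$ and, when $\delta>0$, $\kappa$.

The logistic distribution has distribution function $\Phi(z)=1/(1+e^{-z})$. With $\bar\Phi=1-\Phi$, its density is $\Phi\bar\Phi$, and

$$(\log\Phi)'=\bar\Phi,\qquad(\log\bar\Phi)'=-\Phi,\qquad(\log\Phi)''=(\log\bar\Phi)''=-\Phi\bar\Phi.\tag{3}$$

In particular, $\log\bar\Phi$ is 1-Lipschitz.

Our regularizer is $h(w)=\sum_j\eta(w_j)$, where $\eta(0)=0$ and $\eta'(x)=\log(1+Nx)$. Thus $\eta''(x)=1/(x+1/N)$. On $\Delta$ we have $0\le h\le\omega$. Since $\sum_j(w_j+1/N)=2$, the Cauchy-Schwarz inequality gives

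$$v^T\nabla^2h(w)v\ge\tfrac12\|v\|_1^2.\tag{4}$$

## IV. Lifted Approximate Minima Perturbation

**Algorithmic description:** Algorithm 1 uses three noise vectors. The Gaussian vector hides the Euclidean part of a gradient, the logistic vector hides the other part, and the Laplace vector hides the optimizer's error. The optimizer may depend arbitrarily on $D$, $\xi$ and $b_1$. By convexity, its error at $w$ is at most $\langle\nabla J(w),w\rangle-\min_j\partial_jJ(w)$, so one gradient evaluation can certify Step 4.

---

**Algorithm 1: Lifted Approximate Minima Perturbation**

**Input:** Dataset $D$; vertex matrix $V$; a loss with curvature $B$ and $(L_2,L_\infty)$-split gradients; privacy parameters $(\epsilon,\delta)$; tolerance $\gamma>0$.

1. Set
$$\sigma_0=\frac{16L_2\sqrt\kappa}{n\epsilon},\qquad \sigma_1=\frac{38(BL_\infty^2\kappa)^{1/3}}{(n\epsilon)^{2/3}}+\frac{(64L_\infty+768\,\omega B)\kappa}{n\epsilon},\qquad\lambda=\frac{\sigma_1}{24\omega}.$$
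2. Draw $\xi\sim\mathcal N(0,I_p)$, and $b_1\in\mathbb R^N$ with independent logistic entries.
3. Let $J(w)=\mathcal L(Vw;D)+\lambda h(w)-\sigma_0\langle\xi,Vw\rangle-\sigma_1\langle b_1,w\rangle$.
4. Obtain any $w_{approx}\in\Delta$ with $J(w_{approx})\le\min_\Delta J+\gamma$.
5. Draw $b_2\in\mathbb R^N$ with independent Laplace entries of scale $\sigma_2=8\sqrt{\gamma/\lambda}\,/\epsilon$.
6. Let $w_{out}$ be the Euclidean projection of $w_{approx}+b_2$ onto $\Delta$. Output $\theta_{out}=Vw_{out}$.

---

**Privacy and utility guarantees:** We prove privacy here and utility in Appendix A.

**Theorem 1** (Privacy guarantee)**.** *For every optimizer that satisfies Step 4, Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof Idea.* We first compute the density of the exact minimizer and its Lagrange multiplier (Lemma IV.1). The formula integrates to one for every strongly convex objective, and we apply this fact to two objectives that the algorithm never uses.

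The first has extra curvature near zero. This multiplies the density by a factor exponential in the number of active and nearly active vertices, so that number must be small (Lemma IV.2).

The second continues the line from one dataset to its neighbor far backwards. After the Euclidean part of the gradient is absorbed into the Gaussian variable, the log-density is almost convex along this line. A large privacy loss would then make the extrapolated density very large, which can happen only rarely (Lemma IV.3). Finally, the Laplace noise hides the optimizer's error (Lemma IV.4).

*Proof.* For nonempty $S\subseteq[N]$, let $\Delta_S$ be the set of points of $\Delta$ with support exactly $S$. Let $\mathcal T_S$ be the space of vectors supported in $S$ whose entries sum to zero, and let the columns of $U_S$ be an orthonormal basis of it. Write $\det_SH=\det(U_S^THU_S)$, which is $1$ when $|S|=1$.

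Densities on $\Delta\times\mathbb R$ refer to the measure that equals $\sqrt{|S|}$ times $|S|$-dimensional volume on each $\Delta_S\times\mathbb R$.

**Lemma IV.1.** *Let $F$ be twice continuously differentiable near $\Delta$, with $\nabla^2F\succ0$ on $\Delta$. Let $w$ minimize $F-\langle b_1,\cdot\rangle$ over $\Delta$, with multiplier $\nu$ for the constraint $\sum_jw_j=1$. Then $(w,\nu)$ has density*

$$\rho_F(w,\nu)={\det}_S\nabla^2F(w)\prod_{j=1}^N\Phi(z_j)\prod_{j\in S}\bar\Phi(z_j),$$

*where $S=\operatorname{supp}w$ and $z_j=\partial_jF(w)+\nu$.*

*Proof.* The optimality conditions are $b_{1,j}=z_j$ for $j\in S$ and $b_{1,j}\le z_j$ for $j\notin S$. They determine $(w,\nu)$ uniquely.

The map $(w,\nu)\mapsto(z_j)_{j\in S}$ is injective on $\Delta_S\times\mathbb R$. Indeed, equal images give $\langle\nabla F(w)-\nabla F(w'),w-w'\rangle=0$, and hence $w=w'$ and $\nu=\nu'$. In the orthonormal basis of $\mathbb R^S$ formed by $U_S$ and $\mathbf 1/\sqrt{|S|}$, its derivative is block triangular with diagonal blocks $U_S^T\nabla^2F(w)U_S$ and $\sqrt{|S|}$.

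Now change variables. Each $j\in S$ contributes the density $\Phi(z_j)\bar\Phi(z_j)$, and each $j\notin S$ contributes the probability $\Phi(z_j)$. □

We count nearly active vertices by $Y=\sum_j\bar\Phi(z_j)$.

**Lemma IV.2.** *Suppose also that $\partial_{jj}F(w)\le A+\eta''(w_j)/(24\omega)$ for all $j$ and $w\in\Delta$, where $A>0$. Then*

$$\mathbb E\,e^{(|S|+Y)/2}\le e^{50A+3.5}.$$

*Proof.* Let $\tilde F(w)=F(w)+\sum_j\psi(w_j)$, where $\psi'(0)=\log2$ and

$$\psi''(x)=7\left[A(2-24Ax)_++\frac{\eta''(x)}{24\omega}\right].$$

The integral of $\psi''$ over $[0,1]$ is at most $7(\frac1{12}+\frac1{24})=\frac78$. We compare $\rho_{\tilde F}$ with $\rho_F$ at a fixed point $(w,\nu)$.

Each $z_j$ increases by $c_j=\psi'(w_j)\in[\log2,\log2+\frac78]$. Therefore

$$\frac{\Phi(z_j)}{\Phi(z_j+c_j)}=1-(1-e^{-c_j})\bar\Phi(z_j)\le e^{-\bar\Phi(z_j)/2},\qquad\frac{\bar\Phi(z_j+c_j)}{\bar\Phi(z_j)}\ge e^{-c_j}.\tag{5}$$

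Next, let $H=\nabla^2F(w)$ and $P=\operatorname{diag}(\psi''(w_j))$. Let $I=\{j\in S:w_j\le1/(24A)\}$ and $m=|I|$. The weights sum to one, so $m\ge|S|-24A$. For $j\in I$ we have $P_{jj}\ge7H_{jj}$. We claim that

$${\det}_S(H+P)\big/{\det}_SH\ge8^{m-1}/e.\tag{6}$$

The ratio equals $\prod_i(1+\alpha_i)$, where the $\alpha_i\ge0$ are the eigenvalues of the form $P$ relative to the form $H$ on $\mathcal T_S$. This proves (6) for $m\le1$.

For $m\ge2$, the min-max principle shows that restricting both forms to $\mathcal T_I$ cannot increase the product. On $\mathcal T_I$ the eigenvalues are $1/x_1,\dots,1/x_{m-1}$, where the $x_i$ are the eigenvalues of a compression of $P_{II}^{-1/2}H_{II}P_{II}^{-1/2}$. Taking traces gives $\sum_ix_i\le m/7$. Since $\log(1+1/x)$ is convex and decreasing, the product is at least

$$\left(1+\frac{7(m-1)}m\right)^{m-1}\ge8^{m-1}\left(1-\frac1m\right)^{m-1}\ge\frac{8^{m-1}}e.$$

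This proves (6). Combining (5) and (6), and using $\log4-\frac78>\frac12$,

$$\log\frac{\rho_{\tilde F}}{\rho_F}\ge\frac Y2-\Big(\log2+\frac78\Big)|S|+(|S|-24A-1)\log8-1\ge\frac{|S|+Y}2-50A-3.5.$$

The lemma follows because $\rho_{\tilde F}/\rho_F$ has expectation one under $\rho_F$. □

Let $w_{min}$ be the exact minimizer of $J$. Conditionally on $\xi$, Lemma IV.2 applies to it with $A=B/\sigma_1$. Put $s=100A+7+2\kappa$. Markov's and Jensen's inequalities give

$$\Pr(Y>s)\le\delta/2,\qquad\mathbb E|S|\le100A+7.\tag{7}$$

Since $7+2\kappa\le8\kappa$ and $38^3>51200$, Step 1 also gives

$$\frac{256L_\infty^2s\kappa}{(n\epsilon)^2}\le\frac{25600BL_\infty^2\kappa}{\sigma_1(n\epsilon)^2}+\frac{2048L_\infty^2\kappa^2}{(n\epsilon)^2}\le\sigma_1^2.\tag{8}$$

**Lemma IV.3.** *For neighboring $D,D'$, the two laws of $w_{min}$ are marginals of densities $\rho_0,\rho_1$ such that $\rho_0\le e^{\epsilon/2}\rho_1$ outside a set of $\rho_0$-probability at most $\delta$.*

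*Proof.* Let $D'$ replace the record $d$ by $d'$. Put $T=4\kappa/\epsilon$, and for $t\in[-T,1]$ define

$$F_t(w)=\frac{\mathcal L(Vw;D)+\lambda h(w)}{\sigma_1}+t\,g(w),\qquad g(w)=\frac{\ell(Vw;d')-\ell(Vw;d)}{n\sigma_1}.$$

Thus $F_0$ corresponds to $D$, and $F_1$ to $D'$.

*Step 1: every $F_t$ is strongly convex.* Write $H_t=\nabla^2F_t(w)$, $E=\nabla^2g(w)$ and $Q=(\lambda/\sigma_1)\nabla^2h(w)$, so that $H_0\succeq Q$. The matrix $Q^{-1/2}EQ^{-1/2}$ is a difference of two positive semidefinite matrices, each of trace at most

$$\zeta:=\frac B{n\lambda}\sum_j\Big(w_j+\frac1N\Big)=\frac{2B}{n\lambda}\le\frac\epsilon{16\kappa}.$$

Its operator norm is therefore at most $\zeta$, and its squared Frobenius norm is at most $2\zeta^2$. Since $T\zeta\le1/4$, we have $H_t\succeq Q/2$.

*Step 2: absorb the Euclidean part.* Splitting both gradients as in Definition III.3 gives

$$\nabla g(w)=\frac{\sigma_0}{\sigma_1}V^T\mu(w)+u(w),$$

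where $\mu$ and $u$ are continuous, and $\mu=0$ if $L_2=0$. By the choice of $\sigma_0$ and by (8),

$$\|\mu\|^2\le\frac{\epsilon^2}{64\kappa},\qquad\|u\|_\infty^2\le\Big(\frac{2L_\infty}{n\sigma_1}\Big)^2\le\frac{\epsilon^2}{64s\kappa}.$$

Consider minimizing $F_t(w)-(\sigma_0/\sigma_1)\langle\xi,Vw\rangle-\langle b_1,w\rangle$ over $\Delta$. Lemma IV.1 gives the density of $(w,\nu)$ conditionally on $\xi$. Now replace $\xi$ by $\xi'=\xi-t\mu(w)$. For each fixed $(w,\nu)$ this is a translation, so it preserves the reference measure. Hence $(\xi',w,\nu)$ has the probability density

$$\rho_t=(2\pi)^{-p/2}e^{-\|\xi'+t\mu\|^2/2}\,{\det}_SH_t\,\prod_{j=1}^N\Phi(z_j+tu_j)\prod_{j\in S}\bar\Phi(z_j+tu_j).\tag{9}$$

Here $z=\nabla F_0(w)-(\sigma_0/\sigma_1)V^T\xi'+\nu\mathbf1$ does not depend on $t$. The $w$-marginals of $\rho_0$ and $\rho_1$ are the laws of $w_{min}$ under $D$ and $D'$. At $t=0$ we have $\xi'=\xi$, so $Y=\sum_j\bar\Phi(z_j)$ satisfies (7) under $\rho_0$.

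*Step 3: the log-density is almost convex in $t$.* Fix a point with $Y\le s$. We bound $-\partial_t^2\log\rho_t$ one factor at a time. The Gaussian factor contributes $\|\mu\|^2\le\epsilon^2/(64\kappa)$.

For the logistic factors, $s\ge2\kappa$ implies $|tu_j|\le\frac12\sqrt{\kappa/s}<\log\frac32$. By (3), they contribute at most

$$2\sum_j\bar\Phi(z_j+tu_j)u_j^2\le3Y\|u\|_\infty^2\le\frac{3\epsilon^2}{64\kappa}.$$

The determinant contributes $\operatorname{tr}(M_tEM_tE)$, where $M_t=U_S(U_S^TH_tU_S)^{-1}U_S^T$. The matrix $H_t^{1/2}M_tH_t^{1/2}$ is an orthogonal projection, so $0\preceq M_t\preceq H_t^{-1}\preceq2Q^{-1}$. Replacing the two copies of $M_t$ one at a time gives

$$\operatorname{tr}(M_tEM_tE)\le4\|Q^{-1/2}EQ^{-1/2}\|_F^2\le8\zeta^2\le\frac{2\epsilon^2}{64\kappa}.$$

Thus $\log\rho_t+Kt^2/2$ is convex on $[-T,1]$, where $K=6\epsilon^2/(64\kappa)$.

*Step 4: extrapolate.* Convexity at the three points $-T,0,1$ shows that, whenever $Y\le s$,

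$$\log\frac{\rho_0}{\rho_1}\le\frac1T\log\frac{\rho_{-T}}{\rho_0}+\frac{K(T+1)}2.$$

Because $\rho_{-T}$ integrates to one, the event $\rho_{-T}/\rho_0>e^\kappa$ has $\rho_0$-probability at most $\delta/2$. Outside it, the first term is at most $\kappa/T=\epsilon/4$. The second term is less than $\epsilon/4$, since $T+1\le5\kappa/\epsilon$. A union bound with (7) finishes the proof. □

**Lemma IV.4.** *If the conclusion of Lemma IV.3 holds for all neighboring datasets, then Steps 4 to 6 produce an $(\epsilon,\delta)$-DP output.*

*Proof.* By (4) and the optimality of $w_{min}$,

$$\|w_{approx}-w_{min}\|_1\le2\sqrt{\gamma/\lambda}=\epsilon\sigma_2/4.\tag{10}$$

For an event $O$, let $k(w)=\Pr(w+b_2\in O)$. By (10) and the form of the Laplace density, $k(w_{approx})$ and $k(w_{min})$ are always within a factor $e^{\epsilon/4}$ of each other. Hence

$$\mathbb E_D\,k(w_{approx})\le\delta+e^{3\epsilon/4}\,\mathbb E_{D'}\,k(w_{min})\le\delta+e^\epsilon\,\mathbb E_{D'}\,k(w_{approx}).$$

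Step 6 is post-processing. □

Lemmas IV.3 and IV.4 prove Theorem 1. □

**Theorem 2** (Utility guarantee)**.** *On every dataset, Algorithm 1 has excess risk*

$$O\!\left(\frac{WL_2\sqrt\kappa}{n\epsilon}+\frac{\omega\,(BL_\infty^2\kappa)^{1/3}}{(n\epsilon)^{2/3}}+\frac{\omega\kappa(L_\infty+\omega B)}{n\epsilon}+Gn\omega\sqrt{\frac\gamma\lambda}\right).$$

Unless stated otherwise, we take $\gamma=\lambda/(n^4\omega^2)$, which makes the last term $G/n$.

**Remark:** To compare with (1), assume as in [1] that the loss is $L$-Lipschitz and $\beta$-smooth in the Euclidean norm, and that the norm of $\hat\theta$ is known in advance. Take $\mathcal C$ to be the $\ell_1$ ball of radius $\|\hat\theta\|_1$, with $L_2=L$ and $L_\infty=0$. Theorem 2 gives $\tilde O((L\|\hat\theta\|_1+\beta\|\hat\theta\|_1^2)/(n\epsilon))$.

For dense $\hat\theta$, it is better to add $\frac\Lambda2\|Vw\|^2$ to $J$, with $\Lambda=16\sqrt r\beta\kappa/(n\epsilon)$. Lemma IV.3 then holds for every $\sigma_1>0$. Indeed, $u=0$, so no bound on $Y$ is needed. Also $H_t\succeq Q+\frac\Lambda{2\sigma_1}V^TV$, so $VM_tV^T\preceq\frac{2\sigma_1}\Lambda I$. The determinant therefore contributes at most $4r\beta^2/(n\Lambda)^2\le\epsilon^2/(64\kappa)$.

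The proof of Theorem 2 gains the term $\frac\Lambda2\|\hat\theta\|^2$. Using $|S|\le N$ there, and taking $\sigma_1$ and then $\gamma$ small, gives excess risk

$$\tilde O\!\left(\frac{L\|\hat\theta\|_1+\sqrt r\,\beta\|\hat\theta\|^2}{n\epsilon}\right).$$

Up to logarithms, this is never worse than (1). For the first term, $\|\hat\theta\|_1\le\sqrt p\,\|\hat\theta\|$. For the second, the regularization constraint in [1] forces (1) to be at least of order $r\beta\|\hat\theta\|^2/(n\epsilon)$.

**Removing $\delta$:** The tail in Lemma IV.2 is light enough to give pure DP, with an $\ell_1$ bound in place of the Euclidean one. Appendix A describes the variant.

**Theorem 3** (Pure privacy)**.** *Suppose the loss has curvature $B$, and every $V^T\nabla\ell(\theta;d)$ is a sum $x+y$ with $\|x\|_1\le L_1$ and $\|y\|_\infty\le L_\infty$. Then a variant of Algorithm 1, with one inexact optimizer call, is $(\epsilon,0)$-DP and has excess risk*

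$$\tilde O\!\left(\frac{L_1+L_\infty+B}{n\epsilon}+\sqrt{\frac{BL_\infty}{n\epsilon}}\right).$$

## V. Optimality Results

This section answers two questions:

1) **What rate does the best split give?**
2) **Can any private algorithm do better?**

**Summary of results:** On the $\ell_1$ ball, the best split separates the largest entries of a gradient from the rest. In the range of curvature below, no algorithm improves on it by more than logarithmic factors, however it accesses the data.

### A. Setup

Let $\mathcal C$ be the $\ell_1$ ball of radius $R$. It has $N=2p$ vertices and width $W\le R\sqrt{2\log(2p)}$.

Let $\mathcal G\subset\mathbb R^p$ be compact and *solid*: if $g\in\mathcal G$ and $|g'_j|\le|g_j|$ for all $j$, then $g'\in\mathcal G$. Consider all losses whose gradients lie in $\mathcal G$ and which satisfy $\partial_{jj}\ell\le\beta$ on $\mathcal C$. They have curvature $B=\beta R^2$.

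Let $a_k$ be the maximum, over $g\in\mathcal G$, of the $k$-th largest absolute entry of $g$. Define

$$\mathcal R_c=\max_{1\le k\le p}\min\left\{\frac{Ra_kk^c}{n\epsilon},\ \frac{\beta R^2}k\right\}.$$

### B. Minimax Rates

**Theorem 4** (Minimax risk)**.** *Suppose $0<a_1/(n\epsilon)\le\beta R\le a_1$. The minimax excess risk for this class is $\tilde\Theta(\mathcal R_{1/2})$ under $(\epsilon,\delta)$-DP with $0<\delta\le1/(48n)$, and $\tilde\Theta(\mathcal R_1)$ under pure DP. The algorithms of Theorems 2 and 3 attain these rates. The lower bounds lose only an absolute constant.*

The proof is in Appendix B. When $\mathcal G$ is the unit $\ell_q$ ball and $R=\beta=1$, we have $a_k=k^{-1/q}$. Balancing the two terms gives

$$\mathcal R_{1/2}\asymp\min\left\{\frac{p^{1/2-1/q}}{n\epsilon},\ (n\epsilon)^{-\frac{2q}{3q-2}}\right\}\quad(q\ge2),$$

$$\mathcal R_1\asymp\min\left\{\frac{p^{1-1/q}}{n\epsilon},\ (n\epsilon)^{-\frac q{2q-1}}\right\}\quad(q\ge1).$$

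The upper bounds apply, for example, to logistic regression with features in the unit $\ell_q$ ball.

### C. Discussion

**The gain lies between the known endpoints.** Under $(\epsilon,\delta)$-DP, the cases $q=2$ and $q=\infty$ recover the exponents of [4]. We claim no better rate there, and our logarithmic factors can be worse.

**Optimality has a narrower scope than the upper bounds.** Theorems 1 to 3 hold for every polytope and every curvature. We prove matching lower bounds only in the setting of Theorem 4.

**The results are theoretical.** The constants in Algorithm 1 are large, and we have not evaluated it on data.

## VI. Conclusion

Perturbing the vertices of a polytope as well as the model lets AMP protect the large and small parts of a gradient by different means. With one inexact optimizer call, it then improves polynomially on both private mirror descent and private Frank-Wolfe for a range of gradient bounds. The minimax rate for gradient sets that are not solid is left open.

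## Appendix

### A. Omitted Proofs from Section IV

*Proof of Theorem 2.* Let $\hat w$ minimize $\mathcal L(Vw;D)$ over $\Delta$. Take expectations in $J(w_{min})\le J(\hat w)$. Both linear perturbations have mean zero at $\hat w$. Also $\mathbb E\max_jb_{1,j}\le1+\log N$, because $\bar\Phi(z)\le e^{-z}$. Hence

$$\mathbb E\,\mathcal L(Vw_{min};D)-\mathcal L(V\hat w;D)\le\lambda\omega+\sigma_0W+\sigma_1(1+\log N).\tag{11}$$

This gives the first three terms.

For the last term, put $e=w_{approx}-w_{min}+b_2$. The projection has the form $w_{out,j}=(w_{min,j}+e_j-t)_+$ for some $t$. We must have $|t|\le\|e\|_\infty$, since otherwise its entries would not sum to one.

Only coordinates in $S=\operatorname{supp}w_{min}$ can decrease, each by at most $2\|e\|_\infty$. The total increase equals the total decrease, so

$$\|w_{out}-w_{min}\|_1\le4|S|\,\|e\|_\infty\le4|S|\,(\sigma_2+\|b_2\|_\infty),$$

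where the second inequality uses (10). The vector $b_2$ is independent of $S$, and $\mathbb E\|b_2\|_\infty\le\sigma_2(1+\log N)$. By (7) and Step 1, $\mathbb E|S|\le n\epsilon+7\le8n\epsilon$.

The function $w\mapsto\mathcal L(Vw;D)$ is $G$-Lipschitz in $\ell_1$. The additional risk is therefore $O(Gn\epsilon\,\omega\sigma_2)=O(Gn\omega\sqrt{\gamma/\lambda})$. □

*Proof of Theorem 3.* We construct a $(2\epsilon,0)$-DP algorithm, using only $1/n\le\epsilon\le1$. Halving $\epsilon$ then gives the theorem.

*The algorithm.* Run Algorithm 1 with $\sigma_0=0$, $\lambda=\sigma_1/(24\omega)$ and

$$\sigma_1=C\left(\sqrt{\frac{\omega BL_\infty}{n\epsilon}}+\frac{L_1+L_\infty\log(nN)+\omega B}{n\epsilon}\right),$$

where $C$ is a large absolute constant. Put $A=B/\sigma_1$ and $m=\lceil A\rceil$. Draw $m$ independent indices from the distribution $w_{out}$. With probability $1/n$, replace this tuple by a uniform element of $[N]^m$. Output the average of the $m$ corresponding vertices.

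*Privacy.* Let $s=100A+7+2m\log N+4\log n$, which is $O(\omega A+\log(nN))$. For large $C$,

$$\frac{2(L_1+2sL_\infty)}{n\sigma_1}\le\frac\epsilon4,\qquad\zeta=\frac{2B}{n\lambda}\le\frac\epsilon4.\tag{12}$$

By Lemma IV.2, $|S|+Y\le s$ except with probability $\delta_0=N^{-m}n^{-2}$.

Use (9) for $t\in[0,1]$, without the Gaussian factor and with $u=\nabla g$. In this range $H_t\succeq Q$, so the derivative of the log-determinant satisfies $|\operatorname{tr}(M_tE)|\le\zeta$.

By (3), the derivative of the logarithm of the logistic factors is $\sum_jc_ju_j$ with $|c_j|\le1$. For $j\notin S$ we also have $|c_j|\le2\bar\Phi(z_j)$, because (12) gives $\|u\|_\infty\le1/4$. So $\sum_j|c_j|\le2s$ when $|S|+Y\le s$. Splitting $u$ as in the hypothesis gives

$$\Big|\sum_jc_ju_j\Big|\le\frac{2(L_1+2sL_\infty)}{n\sigma_1}.$$

By (12), $\rho_0\le e^{\epsilon/2}\rho_1$ on this event. Lemma IV.4 shows that $w_{out}$ is $(\epsilon,\delta_0)$-DP, and hence so is the final tuple.

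Every tuple $o$ has probability at least $N^{-m}/n=n\delta_0$. Therefore

$$\Pr\nolimits_D(o)\le(e^\epsilon+1/n)\Pr\nolimits_{D'}(o)\le e^{2\epsilon}\Pr\nolimits_{D'}(o).$$

*Utility.* The proof of Theorem 2 bounds the risk of $Vw_{out}$ by $O(\omega\sigma_1+G/n)$, and $G\le L_1+L_\infty$.

Write $Vw_{out}$ as an average of $m$ copies of itself, and replace the copies by the sampled vertices one at a time. Each step stays in $\mathcal C$ and has conditional mean zero. Every point of $\mathcal C$ has length at most $\sqrt B$ in the seminorm of any Hessian. By Taylor's theorem, each step adds at most $2B/m^2$ to the expected loss, for a total of $2B/m\le2\sigma_1$. The uniform replacement adds at most $2G/n$. □

### B. Proof of Theorem 4

Let $c=1/2$ for approximate DP and $c=1$ for pure DP, and write $\mathcal R=\mathcal R_c$. The term $k=1$ and the assumption on $\beta$ give

$$\mathcal R\ge\frac{Ra_1}{n\epsilon}\ge\frac{\max\{B,G\}}{n\epsilon}.\tag{13}$$

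**Upper bounds:** Let $k\le p$ be the largest integer such that $Ra_jj^c/(n\epsilon)\le\mathcal R$ for all $j\le k$. By (13), $k\ge1$. Split each gradient into its $k$ largest entries and the rest.

Summing the bounds on $a_j$ shows that the first part allows $RL_2\le n\epsilon\mathcal R\sqrt{1+\log p}$ when $c=1/2$. When $c=1$, it allows $L_1\le2n\epsilon\mathcal R(1+\log p)$.

If $k=p$, the second part is zero. Otherwise it allows $L_\infty\le Ra_k\le n\epsilon\mathcal R/k^c$. In that case, the maximality of $k$ and the definition of $\mathcal R$ give $B\le(k+1)\mathcal R\le2k\mathcal R$. Therefore

$$B^{1/3}\Big(\frac{L_\infty}{n\epsilon}\Big)^{2/3}\le2^{1/3}\mathcal R\quad(c=\tfrac12),\qquad\sqrt{\frac{BL_\infty}{n\epsilon}}\le\sqrt2\,\mathcal R\quad(c=1).$$

Together with (13), Theorems 2 and 3 give excess risk $\tilde O(\mathcal R)$.

**Lower bounds:** Now let $k$ attain the maximum defining $\mathcal R$. Since $B/k\ge\mathcal R$, (13) gives $k\le n\epsilon$. After relabelling coordinates, solidity gives $[-a_k,a_k]^k\times\{0\}\subseteq\mathcal G$. Put

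$$m=\max\Big\{1,\Big\lfloor\frac{k^c}{32\epsilon}\Big\rfloor\Big\}\le n,\qquad\tau=\min\Big\{\frac{a_km}{2n},\frac{\beta R}k\Big\}.$$

Since $m\ge k^c/(64\epsilon)$, we have $\tau R\ge\mathcal R/128$. For records $x\in\{\pm1\}^k\cup\{0\}$, define

$$\ell(\theta;x)=\tau\sum_{j=1}^k\left[\frac Rk\log\cosh\frac{k\theta_j}R-\frac n{2m}x_j\theta_j\right].$$

Its gradient lies in $\mathcal G$, and its Hessian is diagonal with entries in $[0,\beta]$.

Take $m$ sign vectors $x_1,\dots,x_m$ with mean $\bar x$, and $n-m$ zero records. In the variables $t_j=k\theta_j/R$, the empirical risk is

$$\frac{\tau R}k\sum_j\big(\log\cosh t_j-\bar x_jt_j/2\big).$$

Its unconstrained minimum is attained at $|t_j|\le\operatorname{artanh}\frac12<1$, and hence in $\mathcal C$. Each summand is 1-smooth, so it exceeds its minimum by at least half its squared derivative.

Given a private output, let $f_j=\tanh t_j$. The excess risk is at least $\frac{\tau R}{2k}\mathbb E\|f-\bar x/2\|^2$. It thus suffices to find a distribution on datasets for which

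$$\mathbb E\|f-\bar x/2\|^2\ge k/48.\tag{14}$$

*Case 1: $m=1$.* Take $x_1=\pm\mathbf1$ with equal probability, and let $O=\{\sum_jf_j\le0\}$. Privacy gives $\Pr_+(O)+\Pr_-(O^c)\ge(1-\delta)/e\ge1/3$. On each of these two events, $\|f-x_1/2\|^2\ge k/4$. The expectation in (14) is at least $k/24$.

*Case 2: $m>1$ and $\delta=0$.* Let all $m$ records equal one uniform sign vector $x$. Compare with the all-zero dataset, on which $f$ is independent of $x$. Jensen's inequality, group privacy and $\cosh z\le e^{z^2/2}$ give

$$\tfrac14\mathbb E\langle f,x\rangle\le\log\mathbb E\,e^{\langle f,x\rangle/4}\le m\epsilon+k/32\le k/16.$$

Hence $\mathbb E\langle x/2-f,x\rangle\ge k/4$. By Cauchy-Schwarz, the expectation in (14) is at least $k/16$.

*Case 3: $m>1$ and $0<\delta\le1/(48n)$.* Draw $\mu$ uniformly from $[-1,1]^k$. Given $\mu$, draw the $x_i$ independently, with independent coordinates and mean $\mu$. Let $Z_i=\langle f,x_i-\mu\rangle$. Differentiating the likelihood gives

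$$\mathbb E\Big[f_j\sum_i(x_{ij}-\mu_j)\,\Big|\,\mu\Big]=(1-\mu_j^2)\,\partial_{\mu_j}\mathbb E[f_j\mid\mu].$$

Integrating by parts and summing over $j$ yields $\sum_i\mathbb EZ_i=2\,\mathbb E\langle f,\mu\rangle$.

Define $Z_i'$ like $Z_i$, but compute $f$ with record $i$ replaced by zero. Then $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le k$. The positive and negative parts of $Z_i'$ therefore have the same mean, which is at most $\sqrt k/2$.

Both variables are bounded by $2k$ in absolute value. Applying privacy to their positive and negative parts gives

$$\mathbb EZ_i\le(e^\epsilon-e^{-\epsilon})\frac{\sqrt k}2+4k\delta\le2\epsilon\sqrt k+4k\delta.$$

So $\mathbb E\langle f,\mu\rangle\le m(\epsilon\sqrt k+2k\delta)\le k/12$. On the other hand, $\mathbb E\langle\bar x/2,\mu\rangle=k/6$ and $\mathbb E\|\mu\|^2=k/3$. By Cauchy-Schwarz, the expectation in (14) is at least $(k/12)^2/(k/3)=k/48$.

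In every case, some dataset has excess risk at least $\tau R/96=\Omega(\mathcal R)$. □
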